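\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\bdiag}{BDiag}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tran}{\mathsf{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Pairwise Minimax Performance Limits
for Multiple-Model Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kjellqvist bounded the minimax performance of strictly causal, finite-horizon
state estimation over a finite set of linear models by Riccati tests on pairs
of models. We give a short, self-contained proof of both the upper and the
lower bound, with the original constants. As in the original, the weights are
positive definite and the squared performance level exceeds the eigenvalues of
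the forward Riccati solutions. We correct two definiteness signs and one weight
in the printed statements and show that these corrections are needed. The proof
uses a least-norm inequality, the growth of a strongly convex function away
from its minimizer, and a completion of squares. It needs no minimax theorem.
\end{abstract}

\section{Introduction}

When a plant is known only to be one of several linear models, it is natural to
run a Kalman filter for each model and merge their estimates. Merging is hard
when several filters explain the measurements well but disagree about the
state.

Without noise statistics, this difficulty can be measured by the smallest gain
from disturbances to estimation error that an estimator can guarantee. That
gain depends on all the models at once. Kjellqvist~\cite[Theorems~1 and~2]{K23}
showed that it can nevertheless be bounded from both sides by examining two
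models at a time. This article gives a simpler proof of that result.

\subsection{Contributions}

We prove both theorems of~\cite{K23} for every finite model set, dimension,
horizon and initial estimate, after correcting the misprints listed in
Remark~\ref{rem:misprints}. The assumptions, collected in
Section~\ref{sec:minimax}, are those of~\cite{K23}. Two steps become simpler.

The first is the passage from all models to pairs. In~\cite{K23}, the model
index is relaxed to a probability vector and a minimax theorem is applied. A
matrix-weighted interpolation problem is then solved, bounded by a double sum,
and decoupled. We instead evaluate one strongly convex function at the Kalman
estimates themselves, and the pairs appear at once (Lemma~\ref{lem:pairs}).
There are no mixed strategies and no Riccati recursion for the stacked filter
bank.

The second is the elimination of the disturbances. For this, \cite{K23} refers
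to a dynamic-programming calculation in~\cite{KR22} that applies the matrix
inversion lemma several times. We obtain the same formula from one matrix
product and a least-norm inequality (Lemma~\ref{lem:norm}), which also gives
the lower bound.

As a by-product, the two lemmata show that a level which passes the lower-bound
test for every pair becomes achievable when multiplied by $\sqrt2$
(Corollary~\ref{cor:gap}).

\subsection{Background}

Filter banks for unknown parameters go back to Magill~\cite{Magill}. For a
known model, Ba\c{s}ar~\cite{Basar} studied optimal minimax performance levels
and Willems~\cite{Willems} explained the Kalman filter through deterministic
least squares. Kjellqvist and Rantzer~\cite{KR22} derived the minimax estimator
for a finite model set. Our Proposition~\ref{prop:forward} is their result in
the state-prediction form used in~\cite{K23}. We also take from~\cite{K23} the
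pair costs and the idea of averaging two models to get a lower bound.

Our tools are classical. The matrix product~\eqref{eq:array} is the identity
behind square-root filtering~\cite{MK}, and~\eqref{eq:square} is the usual
completion of squares of linear-quadratic control~\cite{AW}.
Lemma~\ref{lem:pairs} is a weighted form of the dimension-free version of
Jung's inequality between radius and diameter~\cite{Jung,Routledge,Danes}. For
finite families it is implicit in~\cite[Appendix~B]{K23}, and related weighted
enclosing-ball problems are treated through convex combinations
in~\cite{ABDL}. The growth estimate in our proof of the lemma is familiar from
work on smallest enclosing balls, such as~\cite{BC}. Our contribution is the
use of these tools to shorten the proof.

\subsection{Outline}

After the notation in Section~\ref{sec:notation}, Section~\ref{sec:minimax}
states the problem and the results. Section~\ref{sec:examples} tests the
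statements on explicit examples, and Section~\ref{sec:conclusions} concludes.
All proofs are in the appendix, and none relies on a result of~\cite{K23}
or~\cite{KR22}.

\section{Notation}\label{sec:notation}

For a symmetric, possibly indefinite, matrix $A$ we put $|x|_A^2=x^\tran Ax$,
and $|x|$ is the Euclidean norm. The symbols $\succ$ and $\succeq$ refer to the
definite and semidefinite orders, and $\bdiag$ forms a block-diagonal matrix.
The letter $y$ without a time index stands for $(y_0,\ldots,y_{N-1})$.

\section{Minimax performance limits}\label{sec:minimax}

\subsection{Problem statement}

Fix $N\ge1$. For an unknown but constant index $i\in\{1,\ldots,M\}$, the state
$x_t\in\R^n$ and the output $y_t\in\R^m$ obey
\begin{equation}\label{eq:dynamics}
 x_{t+1}=F_ix_t+w_t,\qquad y_t=H_ix_t+v_t,\qquad 0\le t<N.
\end{equation}
Each model has an initial estimate $\hat x_{0,i}$ and weights
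$P_i,Q_i,R_i\succ0$, which define the disturbance energy
\[
 E_i=|x_0-\hat x_{0,i}|^2_{P_i^{-1}}
 +\sum_{t=0}^{N-1}\Big(|w_t|^2_{Q_i^{-1}}+|v_t|^2_{R_i^{-1}}\Big).
\]
An estimator is any function $\mu:\R^{mN}\to\R^n$. At a level $\gamma>0$, the
value of the estimation game is
\begin{equation}\label{eq:J}
 J_N^\star(\hat x_0)=\inf_\mu\ \sup_{i,x_0,w,v}
 \big\{|x_N-\mu(y)|^2-\gamma^2E_i\big\}.
\end{equation}
The value is nonincreasing in $\gamma$. The optimal performance level
$\gamma_N^\star$ is the infimum of the levels at which it is finite.

\subsection{Forward Recursions}

Following~\cite{K23}, we assume throughout that each $P_i$ is a stationary
solution of the Kalman recursion,
\begin{equation}\label{eq:kalman}
\begin{gathered}
 \tilde R_i=R_i+H_iP_iH_i^\tran,\qquad K_i=F_iP_iH_i^\tran\tilde R_i^{-1},\\
 P_i=Q_i+F_iP_iF_i^\tran-K_i\tilde R_iK_i^\tran,
\end{gathered}
\end{equation}
and that the level satisfies
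\begin{equation}\label{eq:W}
 W_i:=I-\gamma^{-2}P_i\succ0,\qquad i=1,\ldots,M.
\end{equation}
Remark~\ref{rem:timevarying} covers nonstationary initial weights. Starting
from $\breve x_{0,i}=\hat x_{0,i}$ and $c_{0,i}=0$, filter $i$ computes
\begin{equation}\label{eq:filter}
\begin{gathered}
 \nu_{t,i}=y_t-H_i\breve x_{t,i},\qquad
 \breve x_{t+1,i}=F_i\breve x_{t,i}+K_i\nu_{t,i},\\
 c_{t+1,i}=c_{t,i}+|\nu_{t,i}|^2_{\tilde R_i^{-1}}.
\end{gathered}
\end{equation}
These quantities depend on $y$ but not on $\gamma$.

\begin{prop}\label{prop:forward}
Under~\eqref{eq:kalman} and~\eqref{eq:W},
\[
 J_N^\star(\hat x_0)=\sup_y\,\min_{z\in\R^n}\,\max_i f_i(z,y),\qquad
 f_i(z,y):=|z-\breve x_{N,i}|^2_{W_i^{-1}}-\gamma^2c_{N,i}.
\]
\end{prop}

\subsection{Backward Recursions}

For a pair $(i,j)$, where $i=j$ is allowed, let
\[
 F^{ij}=\bdiag(F_i-K_iH_i,\,F_j-K_jH_j),\quad
 K^{ij}=\bmat{K_i\\K_j},\quad
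 \hat x_0^{ij}=\bmat{\hat x_{0,i}\\ \hat x_{0,j}}.
\]
The backward recursion with terminal weight $Z\succ0$ starts from
\[
 T_N^{ij}=-\gamma^{-2}\bmat{Z&-Z\\-Z&Z}
\]
and computes, for $t=N-1,\ldots,0$,
\begin{equation}\label{eq:riccati}
\begin{aligned}
 X_t^{ij}&=(K^{ij})^\tran T_{t+1}^{ij}K^{ij}+\tilde R_i^{-1}+\tilde R_j^{-1},\\
 L_t^{ij}&=(X_t^{ij})^{-1}\Big((K^{ij})^\tran T_{t+1}^{ij}F^{ij}
   -\bmat{\tilde R_i^{-1}H_i&\tilde R_j^{-1}H_j}\Big),\\
 T_t^{ij}&=(F^{ij})^\tran T_{t+1}^{ij}F^{ij}-(L_t^{ij})^\tran X_t^{ij}L_t^{ij}\\
 &\qquad+\bdiag\big(H_i^\tran\tilde R_i^{-1}H_i,\,H_j^\tran\tilde R_j^{-1}H_j\big).
\end{aligned}
\end{equation}
It stops if it produces a singular $X_t^{ij}$. Two choices of $Z$ give the two
theorems of~\cite{K23}.

\begin{theorem}[Sufficient Condition]\label{thm:suff}
Assume~\eqref{eq:kalman} and~\eqref{eq:W}, and let
$0\prec\underline Q\preceq W_i$ for all $i$. Run~\eqref{eq:riccati} with
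$Z=\underline Q^{-1}$. If $X_t^{ij}\succ0$ for all $i,j,t$, then
$\gamma_N^\star\le\gamma$ and
\[
 J_N^\star(\hat x_0)\le
 \frac12\max_{i,j}\Big\{-\gamma^2|\hat x_0^{ij}|^2_{T_0^{ij}}\Big\}.
\]
\end{theorem}

\begin{theorem}[Necessary Condition]\label{thm:nec}
Assume~\eqref{eq:kalman} and~\eqref{eq:W}. For each pair,
run~\eqref{eq:riccati} with
\[
 Z=Q^{ij}:=(W_i+W_j)^{-1}=\big(2I-\gamma^{-2}(P_i+P_j)\big)^{-1}.
\]
If some pair produces an $X_s^{ij}\not\succeq0$, then $\gamma_N^\star>\gamma$.
Moreover,
\[
 J_N^\star(\hat x_0)\ge
 \frac12\max_{i,j}\Big\{-\gamma^2|\hat x_0^{ij}|^2_{T_0^{ij}}\Big\},
\]
where the maximum runs over the pairs, if any, with $X_t^{ij}\succ0$ for
all~$t$.
\end{theorem}

\begin{remark}\label{rem:misprints}
The printed theorems in~\cite{K23} have ``negative definite'' in place of
$\succ0$ in Theorem~\ref{thm:suff}, and $\not\preceq0$ in place of
$\not\succeq0$ in Theorem~\ref{thm:nec}. The text introducing them speaks of
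positive definiteness, as we do. The printed objective also weights the initial
error by $P_i$, whereas~\cite{KR22}, on which its analysis rests, uses
$P_i^{-1}$. Section~\ref{sec:examples} shows that all three corrections are
needed. We have also restored a transpose in~\eqref{eq:kalman} and started the
filters at $\hat x_{0,i}$ instead of the unknown $x_0$.
\end{remark}

The following by-product is not needed for the theorems.

\begin{corollary}\label{cor:gap}
In the setting of Theorem~\ref{thm:nec}, if $X_t^{ij}\succ0$ for all $i,j,t$,
then $\gamma_N^\star\le\sqrt2\,\gamma$.
\end{corollary}

\section{Examples}\label{sec:examples}

Take $N=m=1$, $M\ge2$ and $\hat x_{0,i}=0$, and let $g_0,\ldots,g_M$ be the
standard basis of $\R^{M+1}$. For $\rho>0$, put $\kappa=\rho^2/(1+\rho^2)$,
$r=\kappa\rho^2$ and
\[
 F_i=\rho\,g_ig_0^\tran,\qquad H_i=\rho\,g_0^\tran,\qquad
 Q_i=I-\kappa\,g_ig_i^\tran,\qquad R_i=1.
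\]
Then $P_i=I$ solves~\eqref{eq:kalman}, with $\tilde R_i=1+\rho^2$ and
$K_i=\kappa g_i$. The estimates $\breve x_{1,i}=\kappa y_0g_i$ are the vertices
of a regular simplex, and all $c_{1,i}$ are equal. The best $z$ is therefore
the centroid, and for $\gamma>1$,
\[
 \min_z\max_if_i(z,y)=
 \frac{\gamma^2y_0^2}{1+\rho^2}\left(\frac{r(1-1/M)}{\gamma^2-1}-1\right).
\]
Hence $(\gamma_1^\star)^2=1+r(1-1/M)$. For $i\ne j$ we find
\[
 X_0^{ij}=\frac{2}{1+\rho^2}\left(1-\frac{\alpha r}{\gamma^2-1}\right),
\]
where $\alpha=1$ in Theorem~\ref{thm:suff} with
$\underline Q=(1-\gamma^{-2})I$, and $\alpha=1/2$ in Theorem~\ref{thm:nec}. The
theorems thus give $1+r/2\le(\gamma_1^\star)^2\le1+r$. The lower bound is exact
for $M=2$, and the upper bound is approached as $M\to\infty$. Letting
$\rho\to\infty$ as well shows that the factor $\sqrt2$ in
Corollary~\ref{cor:gap} cannot be reduced.

This example also settles the signs. For $\gamma$ near $1$, all $X_0^{ij}$ with
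$i\ne j$ are negative although $\gamma<\gamma_1^\star$. The printed sufficient
condition is therefore false if it refers to distinct pairs. If it includes
$i=j$, it is vacuous, because $X_{N-1}^{ii}=2\tilde R_i^{-1}\succ0$ for every
system. For large $\gamma$, we have $X_0^{ij}\not\preceq0$ although
$\gamma>\gamma_1^\star$, which contradicts the printed necessary condition.

For the initial weight, take $N=1$ and a single scalar model with $F=1/2$,
$H=0$, $Q=3/8$ and $R=1$, so that $P=1/2$. Theorem~\ref{thm:suff} certifies
every $\gamma^2>1/2$. If the initial error were weighted by $P$, the optimal
squared level would be $F^2/P+Q=7/8$, and the theorem would fail.

\section{Conclusions}\label{sec:conclusions}

Once the measurements are fixed, minimax estimation amounts to finding a center
for the Kalman estimates, each discounted by its residual cost. The two bounds
of~\cite{K23} are weighted versions of the classical comparisons between the
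radius and the diameter of a set, which explains why pairs suffice. The
backward recursion then maximizes each pair cost over the measurements.

\subsection{Future Work}

Lemma~\ref{lem:pairs} does not require a finite family. It may therefore be
useful for continuously parameterized model sets, where the difficulty is to
verify infinitely many pair conditions.

\appendix
\section*{Appendix}

\section{Proofs}

\subsection{Proof strategy}

We first remove the disturbances for fixed measurements. Next we show that the
backward recursion completes the square in a pair cost.
Appendix~\ref{app:bounds} places the value of the game between two such costs.
The two lemmata used along the way are proved in Appendix~\ref{app:lemmata}.

\subsection{Forward recursion}

\begin{proof}[Proof of Proposition~\ref{prop:forward}]
Fix $y$ and $i$, drop the index $i$, and put $e_t=x_t-\breve x_t$.
By~\eqref{eq:filter}, the equations~\eqref{eq:dynamics} are equivalent to
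\[
 \bmat{e_{t+1}\\ \nu_t}=G\bmat{e_t\\w_t\\v_t},\qquad
 G=\bmat{F-KH&I&-K\\H&0&I}.
\]
The Kalman equations~\eqref{eq:kalman} say that
\begin{equation}\label{eq:array}
 G\,\bdiag(P,Q,R)\,G^\tran=\bdiag(P,\tilde R).
\end{equation}
Indeed, the upper right block is $FPH^\tran-K\tilde R=0$, and the upper left
block then reduces to $Q+FPF^\tran-K\tilde RK^\tran=P$. By
Lemma~\ref{lem:norm},
\[
 |e_{t+1}|^2_{P^{-1}}+|\nu_t|^2_{\tilde R^{-1}}
 \le|e_t|^2_{P^{-1}}+|w_t|^2_{Q^{-1}}+|v_t|^2_{R^{-1}},
\]
and each $(e_{t+1},\nu_t)$ has a preimage $(e_t,w_t,v_t)$ that gives equality.
Sum over $t$, and choose these preimages backward from $t=N-1$. This shows that
the least energy consistent with $y$ and a prescribed $e_N$ is
\begin{equation}\label{eq:energy}
 \min E=|e_N|^2_{P^{-1}}+c_N.
\end{equation}
Next, $x_N-z=(\breve x_N-z)+e_N$ and $W+\gamma^{-2}P=I$, so~\eqref{eq:sum}
gives
\[
 |x_N-z|^2\le|\breve x_N-z|^2_{W^{-1}}+\gamma^2|e_N|^2_{P^{-1}},
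\]
with equality for some $e_N$. Hence $f_i(z,y)$ is the maximum of
$|x_N-z|^2-\gamma^2E_i$ over the trajectories of model $i$ with output $y$.

The supremum in~\eqref{eq:J} is thus $\sup_y\max_if_i(\mu(y),y)$. It is least
when, for each $y$, the point $\mu(y)$ minimizes the continuous and coercive
function $\max_if_i(\cdot,y)$.
\end{proof}

\subsection{Backward recursion}

Fix a pair and a terminal weight $Z$, and define the pair cost
\[
 D_Z^{ij}(y)=|\breve x_{N,i}-\breve x_{N,j}|_Z^2-\gamma^2(c_{N,i}+c_{N,j}).
\]
The stacked estimate $\xi_t=(\breve x_{t,i},\breve x_{t,j})$ satisfies
$\xi_{t+1}=F^{ij}\xi_t+K^{ij}y_t$. Put
$V_t=c_{t,i}+c_{t,j}+|\xi_t|^2_{T_t^{ij}}$, so that
$D_Z^{ij}(y)=-\gamma^2V_N$. Whenever $T_t^{ij}$ is defined,
\begin{equation}\label{eq:square}
 V_{t+1}-V_t=|y_t+L_t^{ij}\xi_t|^2_{X_t^{ij}}.
\end{equation}
Both sides are quadratic forms in $(y_t,\xi_t)$, and the three equations
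in~\eqref{eq:riccati} equate their $y_ty_t$, $y_t\xi_t$ and $\xi_t\xi_t$
blocks. If every $X_t^{ij}\succ0$, then $V_N\ge V_0$, with equality for
$y_t=-L_t^{ij}\xi_t$. In that case
\begin{equation}\label{eq:pairvalue}
 \max_yD_Z^{ij}(y)=-\gamma^2|\hat x_0^{ij}|^2_{T_0^{ij}}.
\end{equation}

\section{Upper and lower bounds on $J_N^\star$}\label{app:bounds}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Since $W_i^{-1}\preceq Z=\underline Q^{-1}$, Lemma~\ref{lem:pairs} gives, for
every $y$,
\[
 \min_z\max_if_i(z,y)
 \le\min_z\max_i\big\{|z-\breve x_{N,i}|_Z^2-\gamma^2c_{N,i}\big\}
 \le\frac12\max_{i,j}D_Z^{ij}(y).
\]
Take the supremum over $y$ and use Proposition~\ref{prop:forward}
and~\eqref{eq:pairvalue}. The resulting bound is finite, so
$\gamma_N^\star\le\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
By~\eqref{eq:sum} with $A=W_i$ and $B=W_j$, we have
$f_i(z,y)+f_j(z,y)\ge D^{ij}_{Q^{ij}}(y)$ for every $z$.
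Proposition~\ref{prop:forward} therefore gives
\begin{equation}\label{eq:lower}
 J_N^\star(\hat x_0)\ge\frac12\sup_yD^{ij}_{Q^{ij}}(y),
\end{equation}
and~\eqref{eq:pairvalue} yields the bound on the value.

Now suppose that $u^\tran X_s^{ij}u<0$. Choose $y_t=0$ for $t<s$,
$y_s=\lambda u$, and $y_t=-L_t^{ij}\xi_t$ for $t>s$. As $\lambda$ ranges over
$\R$, these outputs form an affine line. On it, \eqref{eq:square} gives
$V_N=V_{s+1}$, a quadratic polynomial in $\lambda$ with leading coefficient
$u^\tran X_s^{ij}u$. Thus $D^{ij}_{Q^{ij}}$ has a positive leading coefficient
on this line. With the line held fixed, that coefficient is continuous in
$\gamma$ by the definitions of $D$ and $Q^{ij}$, so it remains positive at some
level $\gamma'>\gamma$. By~\eqref{eq:lower} the value at level $\gamma'$ is
infinite, and hence $\gamma_N^\star\ge\gamma'>\gamma$.
\end{proof}

\begin{remark}\label{rem:timevarying}
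The same proof gives the extension to arbitrary initial weights
$P_{0,i}\succeq0$ mentioned in~\cite[Remark~1]{K23}. Let~\eqref{eq:kalman}
generate $P_{t+1,i}$ from $P_{t,i}$, use the time-$t$ matrices
in~\eqref{eq:filter} and~\eqref{eq:riccati}, and use $P_{N,i}$
in~\eqref{eq:W} and in $Q^{ij}$. Identity~\eqref{eq:array} becomes
$G_t\bdiag(P_t,Q,R)G_t^\tran=\bdiag(P_{t+1},\tilde R_t)$, which also shows that
$P_{t+1}\succeq Q\succ0$. A singular $P_0$ means that $e_0$ is confined to the
range of $P_0$ and weighted by its pseudoinverse. Lemma~\ref{lem:norm} and its
proof hold with the same convention.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
By~\eqref{eq:energy}, the worst payoff of an estimate $z$ at level
$\sqrt2\gamma$, given $y$, is
\[
 \phi(z)=\sup_{i,e}\Big\{|z-\breve x_{N,i}-e|^2
 -2\gamma^2\big(|e|^2_{P_i^{-1}}+c_{N,i}\big)\Big\}.
\]
It is finite because $2\gamma^2I\succ P_i$. Keep $W_i$, $Q^{ij}$ and $D$ at
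level $\gamma$, and write $d=\breve x_{N,i}-\breve x_{N,j}$. Since
$(W_i+W_j)+\gamma^{-2}P_i+\gamma^{-2}P_j=2I$, two uses of~\eqref{eq:sum} give
\[
 \tfrac12|d+e-e'|^2\le
 |d|^2_{Q^{ij}}+\gamma^2|e|^2_{P_i^{-1}}+\gamma^2|e'|^2_{P_j^{-1}}.
\]
Lemma~\ref{lem:pairs}, with $Z=I$ and the family indexed by $(i,e)$, now gives
$\min\phi\le\max_{i,j}D^{ij}_{Q^{ij}}(y)$. By~\eqref{eq:pairvalue}, this is
bounded above uniformly in $y$.
\end{proof}

\section{Lemmata}\label{app:lemmata}

\begin{lemma}[Least norm]\label{lem:norm}
Let $\Sigma\succ0$ and $S=G\Sigma G^\tran\succ0$. Then
$|Gu|^2_{S^{-1}}\le|u|^2_{\Sigma^{-1}}$ for all $u$, and every $b$ has a
preimage $u=\Sigma G^\tran S^{-1}b$ that gives equality. In particular, for
$A,B\succ0$,
\begin{equation}\label{eq:sum}
 |p+q|^2_{(A+B)^{-1}}\le|p|^2_{A^{-1}}+|q|^2_{B^{-1}},
\end{equation}
with equality when $q=BA^{-1}p$.
\end{lemma}

\begin{proof}
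Expanding the square gives
\[
 |u-\Sigma G^\tran S^{-1}Gu|^2_{\Sigma^{-1}}
 =|u|^2_{\Sigma^{-1}}-|Gu|^2_{S^{-1}}.
\]
The left side is nonnegative and vanishes at $u=\Sigma G^\tran S^{-1}b$.
For~\eqref{eq:sum}, take $G=\bmat{I&I}$, $\Sigma=\bdiag(A,B)$ and
$b=(A+B)A^{-1}p$.
\end{proof}

\begin{lemma}[Pairs]\label{lem:pairs}
Let $Z\succ0$, and let $(a_i,b_i)$ be a nonempty family in $\R^n\times\R$ such
that $\phi(z)=\sup_i\{|z-a_i|_Z^2-b_i\}$ is finite for all $z$, as it is for
any finite family. Then
\[
 2\min_z\phi(z)\le\sup_{i,j}\big\{|a_i-a_j|_Z^2-b_i-b_j\big\}.
\]
\end{lemma}

\begin{proof}
The function $\phi$ is finite, convex and coercive, so it has a minimizer.
Translate the $a_i$ so that this minimizer is $0$. The function
$\phi(z)-|z|_Z^2$ is a supremum of affine functions, hence convex. For
$0<s<1$, it follows that
\[
 \phi(0)\le\phi(sz)\le s^2|z|_Z^2+(1-s)\phi(0)+s\big(\phi(z)-|z|_Z^2\big).
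\]
Subtract $(1-s)\phi(0)$, divide by $s$ and let $s\to0$ to obtain
\[
 \phi(0)+|z|_Z^2\le\phi(z).
\]
Now put $z=a_j$, subtract $b_j$, and take the supremum over $j$. The left side
becomes $2\phi(0)$ and the right side becomes the claimed bound.
\end{proof}

\end{document}
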